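# The Scree Plot Predicts the Next Residual: PCA with Exponential Forgetting under Stationary Gaussian Noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** Online anomaly detectors for network telescopes track an exponentially weighted covariance matrix, project each new observation away from the leading $k$ eigenvectors, and monitor what is left. How much is left? The new observation depends on the data that produced the eigenvectors, so an answer would seem to require a model of that dependence. We show that the tracked eigenvalues suffice. Let the forget factor $\eta$ be small, let the data be stationary Gaussian noise plus $o(1/\eta)$ factors of subexponential growth, and let the tracker be untruncated or have rank much larger than $1/\eta$. For $k$ of order $1/\eta$, an explicit formula then predicts the squared norm of the next residual at most times, up to a small fraction of the total noise variance and a small relative change in $k$. The guarantee is uniform over all dimensions and all stationary Gaussian noises. Among continuous, non-increasing, integrable weight profiles, only the exponential ones let the limiting spectrum determine the limiting scores of the next observation.

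## I. Introduction

Kartsioukas et al. [1] model Darknet traffic as a few non-stationary trends plus long-range dependent noise. They remove the trends by incremental PCA with a forget factor $\eta$ and threshold the residuals. Their analysis takes the number $k$ of removed components to be the number of trends. Their algorithm, however, chooses $k$ from the scree plot, by a variance-explained rule. When the noise carries much of the variance, this rule also selects components made of recent noise, and these are correlated with the next observation.

The scree plot describes variance in sample, and its usual reading can be far off. For a long stream of orthonormal vectors it reports an unexplained fraction $(1-\eta)^k$, although every new vector passes through the projection intact. Such effects matter once the dimension $p$ is comparable with $1/\eta$. Monitoring all TCP and UDP ports with the value $\eta=10^{-5}$ favored in [1] would give $p\eta\approx1.3$.

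In this paper we ask whether the size of the *next* residual can nevertheless be computed from the scree plot, when the dependence across ports and across time is unknown. **We obtain four results**: 1) a tuning-free formula that does so for $k$ of order $1/\eta$, under stationary Gaussian noise, few trends, and a tracker of sufficiently large rank; 2) a dimension-free concentration bound behind it, which needs no mixing, separability or ergodicity; 3) a converse, which singles out exponential forgetting among continuous, non-increasing, integrable weights; and 4) the limiting residual when $p\gg1/\eta$ ports are independent copies of one Gaussian series with a spectral density.

## II. Related Work

For independent observations, Ledoit and Péché [2] expressed the out-of-sample variance along sample eigenvectors through the limiting sample spectrum; see Lin and Pan [3] for refinements. Oriol [4] treats weighted independent samples, and Tan and Zohren [5] use cross-validation for exponential weights. Our limit formula belongs to this family. What is new is that, under exponential weights, one formula covers every stationary Gaussian dependence structure.

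For dependent observations, Burda and Jarosz [6] assume a separable covariance, meaning a spatial matrix times a temporal one. Their formula takes the temporal matrix as an input and concerns an independent test point. The closest work is that of Atanasov, Zavatone-Veth and Pehlevan [7], who study ridge regression with test points correlated with the sample. They also assume separability and known temporal correlations. We need neither assumption, nor any bound on the spectral density.

Three of our tools are classical. Telescoping log-determinants is standard for recursive least squares [8] and discounted regression [9], [10]. The exponential relation between interlacing spectra and spectral measures is the Markov–Krein correspondence [11]. The variance bound uses Talagrand's $L^1$–$L^2$ method in its semigroup form [12]. The step that makes this method applicable is Lemma 1, which derives the required gradient bounds from stationarity alone.

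## III. Methodology

### A. Problem Formulation

We observe
$$x_t=Bf_t+\epsilon_t\in\mathbb R^p,\qquad t\ge1,$$
where $B$ is a deterministic $p\times m$ matrix. The noise $\{\epsilon_t\}_{t\in\mathbb Z}$ is any zero-mean stationary Gaussian process, with $\sigma^2=\mathbb E\|\epsilon_t\|^2>0$. The factors $f_t$ may be non-stationary and may depend on the noise. We require only that $E_T=\max_{t\le T}\mathbb E\|x_t\|^2$ satisfy $\log(1+E_T)=o(T)$. A constant mean counts as one factor, and anomalies confined to a fixed set of $s$ ports count as $s$ factors.

Put $\rho=1-\eta\in(0,1)$ and $h=\log(1/\rho)$. Incremental PCA with working rank $K\ge m$ is the recursion
$$M_1=0,\qquad M_{t+1}=\rho\,\Pi_K(M_t+x_tx_t^\top),$$
where $\Pi_K$ keeps the top $K$ eigenvalues. Let $d_t$ be the eigenvalue it discards. Without truncation, in particular if $K\ge p$, we write $K=\infty$ and $d_t=0$. The usual covariance estimate is $(\eta/\rho)M_t$.

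Let $\ell_1\ge\ell_2\ge\cdots$ be the eigenvalues of $M_t$, and $v_j$ its orthonormal eigenvectors. These are known before $x_t$ arrives. Define
$$z_j=(v_j^\top x_t)^2,\qquad R_t(k)=\sum_{j>k}z_j .$$
Thus $R_t(k)$ is the squared norm of the residual after $k$ components are removed. We allow real $k$ in such sums. The problem is to predict $R_t$ from the $\ell_j$.

### B. An Algorithm for Predicting the Residual

**Algorithm 1.** The input is $\eta$ and the positive eigenvalues of $M_t$.

1. **Separation.** Set $\tilde\ell_1=\ell_1$ and $\tilde\ell_{j+1}=\min\{\ell_{j+1},\rho\tilde\ell_j\}$.
2. **Scores.** Compute
$$\hat z_j=\frac{\eta}{\rho}\,\tilde\ell_j\prod_{i\ne j}\frac{\tilde\ell_i/\rho-\tilde\ell_j}{\tilde\ell_i-\tilde\ell_j}.\tag{1}$$
3. **Output.** Return $\widehat R_t(k)=\sum_{j>k}\hat z_j$.

The first step makes every factor in (1) non-negative. To explain the formula, define for $y>0$
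$$\phi_t(y)=\log\Big(1+\sum_j\frac{z_j}{y+\ell_j}\Big),\qquad \psi_t(y)=\sum_j\log\frac{y+\ell_j/\rho}{y+\ell_j}.\tag{2}$$
The function $\phi_t$ encodes the scores of the new observation, whereas $\psi_t$ depends only on the scree plot. They measure, respectively, what a log-determinant gains from an observation and what it loses by forgetting.

**Proposition 1 (Balance).** *For every sequence $x_1,\dots,x_T$ and every $y>0$,*
$$\sum_{t=1}^T\big(\phi_t(y)-\psi_t(y)\big)=\log\det\Big(I+\frac{M_{T+1}}{\rho y}\Big)+\sum_{t=1}^T\log\Big(1+\frac{d_t}{y}\Big).$$

If $\phi_t=\psi_t$ held at a single time, the scores would be the residues of the rational function $e^{\psi_t}$. Formula (1) computes these residues after separation. Proposition 1 gives balance only on average over time, so the main task is to prove it at individual times.

### C. Guarantees under Arbitrary Dependence

Write the spectral representation of the noise as
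$$\mathbb E\,\epsilon_t\epsilon_s^\top=\int_{-\pi}^{\pi}e^{i(t-s)\theta}Q(\theta)\,\mu(d\theta),$$
where $Q(\theta)\succeq0$ has trace one and $\mu$ has mass $\sigma^2$. Set
$$\kappa=\frac1{\sigma^2}\int\|Q\|\,d\mu\le1,\qquad \omega=\min\Big\{\kappa,\frac{2}{\log(1/\eta)}\Big\}.$$
For independent, identically distributed ports, $\kappa=1/p$ however long their memory is. In the next two theorems, $t$ is drawn uniformly from $\{1,\dots,T\}$, independently of the data.

**Theorem 1 (Balance at a typical time).** *In the model of Section III-A, for all $y>0$ and $T\ge1$,*
$$\mathbb E|\phi_t(y)-\psi_t(y)|\le3\sqrt{\frac{\omega\sigma^2}{y}}+2mh+\frac{\sigma^2}{y\eta(K+1-m)}+\frac pT\log\Big(1+\frac{E_T}{\eta y}\Big).\tag{3}$$

The four terms account for the noise, the trends, the truncation and the warm-up. The first tends to zero with $\eta$, uniformly over all stationary Gaussian processes of a given variance.

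**Theorem 2 (Prediction of the residual).** *For every $\varepsilon\in(0,1)$ there is $\delta>0$, depending only on $\varepsilon$, with the following property. In the model of Section III-A, suppose that $\eta(m+1)\le\delta$ and $\eta K\ge1/\delta$. Then for all sufficiently large $T$, with probability at least $1-\varepsilon$,*
$$\widehat R_t\big((1+\varepsilon)k\big)-\varepsilon\sigma^2\le R_t(k)\le\widehat R_t\big((1-\varepsilon)k\big)+\varepsilon\sigma^2\tag{4}$$
*simultaneously for all $k$ with $\varepsilon\le\eta k\le1/\varepsilon$.*

The theorem concerns the realized residual of one observation. Its error is measured against the noise variance, however large the trends are. The slack in $k$ allows for jumps of $R_t$, which occur for periodic streams.

The proof also gives a limiting form of (1). Along subsequences, the eigenvalues have asymptotic density $\xi(u)/(\eta u)$ with $0\le\xi\le1$, and the score measure $\sum_jz_j\delta_{\ell_j}$ tends to the measure $\nu$ determined by
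$$1+\int_{[0,\infty)}\frac{\nu(du)}{y+u}=\exp\int_0^\infty\frac{\xi(u)}{y+u}\,du.\tag{5}$$

**Remark 1.** Theorem 2 gives no explicit $\delta$, and we do not know whether the logarithmic rate in (3) is sharp. Theorem 2 says nothing when $p\ll1/\eta$, and it does not cover a tracker truncated at $K=k$. Some distributional assumption is necessary: if high-dimensional white noise is switched on and off by independent coin tosses, no function of the past predicts $R_t$.

### D. Limits of Prediction from Eigenvalues

We now consider other ways to forget. Let $w$ be continuous, non-increasing and integrable on $[0,\infty)$, with $w(0)=1$. For a stationary stream, let $(\ell_j,v_j)$ be the eigenpairs of $\sum_{s\ge1}w(s/n)x_{-s}x_{-s}^\top$, and set
$$\pi_n=\frac1n\sum_{\ell_j>0}\delta_{\ell_j},\qquad \nu_n=\sum_j(v_j^\top x_0)^2\delta_{\ell_j}.$$
Call a pair $(\pi,\nu)$ of non-random measures *attainable* if $\pi_n\to\pi$ on $(0,\infty)$ and $\nu_n\to\nu$ on $[0,\infty)$, vaguely in probability, along some sequence $n\to\infty$ of zero-mean stationary Gaussian streams with bounded total variance. The dimension may depend on $n$.

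**Theorem 3 (Uniqueness of exponential forgetting).** *The measure $\pi$ determines $\nu$ among attainable pairs if and only if $w(v)=e^{-cv}$ for some $c>0$.*

A sliding window of length $n$ fails for a simpler reason. White noise and the periodic repetition of $n$ white noise vectors produce windows with the same law, but only the second stream repeats an observation at the next step.

## IV. Performance under Long-Range Dependence

The simulations in [1] use fractional Gaussian noise. For independent ports of this kind, (5) can be evaluated. Write $\langle g\rangle=(2\pi)^{-1}\int_{-\pi}^\pi g\,d\theta$.

**Corollary 1.** *Let the noise coordinates be independent copies of a fixed stationary Gaussian series with spectral density $g$, normalized so that its variance is $\langle g\rangle=1$. Let $\eta(m+1)\to0$, $\eta p\to\infty$ and $\eta K\to\infty$, with $T\to\infty$ fast enough and $t$ uniform as above. Define $\nu_g$ by*
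$$1+\int\frac{\nu_g(du)}{y+u}=\exp\langle\log(1+g/y)\rangle .$$
*If $0<u<\operatorname{ess\,sup}g$, $\nu_g(\{u\})=0$ and $\eta k\to\langle\log^+(g/u)\rangle$, then $R_t(k)/p\to\nu_g([0,u])$ in probability.*

Multiplying the defining equation by $y$ and letting $y\downarrow0$ gives $\nu_g(\{0\})=\exp\langle\log g\rangle$. This is the Szegő–Kolmogorov one-step prediction variance, and the residual per port approaches it as the limit of $\eta k$ grows.

For Hurst parameter $0.9$, the value used in [1], the prediction variance is at most $1-(2^{0.8}-1)^2<0.46$. **Removing a vanishing fraction $k/p$ of the directions can therefore remove more than half of the noise energy of the next observation.** The approximation of the residual by anomaly plus noise, studied in [1] for $k=m$, does not extend to this range of $k$.

## V. Appendix

We write $y+M$ for $yI+M$. Eigenvalues with index above the dimension are zero.

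### A. Proof of Proposition 1

The matrix determinant lemma gives
$$e^{\phi_t(y)}\det\Big(I+\frac{M_t}{y}\Big)=\det\Big(I+\frac{M_t+x_tx_t^\top}{y}\Big)=\det\Big(I+\frac{M_{t+1}}{\rho y}\Big)\Big(1+\frac{d_t}y\Big).$$
With $L_t=\log\det(I+M_t/(\rho y))$, this reads
$$\phi_t-\psi_t=L_{t+1}-L_t+\log(1+d_t/y).\tag{6}$$
Sum over $t$ and use $L_1=0$. ∎

### B. Concentration for Stationary Noise

Fix $y>0$ and let $C_t=\sum_{s\ge1}\rho^s\epsilon_{t-s}\epsilon_{t-s}^\top$, so that $C_{t+1}=\rho(C_t+\epsilon_t\epsilon_t^\top)$. Put $C=C_0$, and let $\phi,\psi$ be the functions (2) for the pair $(C,\epsilon_0)$. Define
$$F=e^\phi,\quad \beta=F^{-1/2}(y+C)^{-1}\epsilon_0,\quad \alpha_0=F^{-1/2},\quad \alpha_s=-\rho^s\epsilon_{-s}^\top\beta\quad(s\ge1).$$
Differentiating $F=1+\epsilon_0^\top(y+C)^{-1}\epsilon_0$, and using $\beta^\top(y+C)\beta=1-1/F$, we get
$$\frac{\partial\phi}{\partial\epsilon_{-s}}=2\alpha_s\beta,\qquad y\|\beta\|^2+\sum_{s\ge0}\rho^{-s}\alpha_s^2=1.\tag{7}$$
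For a sequence $b$, write $\hat b(\theta)=\sum_{s\ge0}b_se^{is\theta}$. Also put $\zeta=\sum_{s\ge1}\rho^se^{is\theta}\epsilon_{-s}$.

**Lemma 1.** *For every strictly stationary stream with finite variance,*
$$\mathbb E\,\beta\beta^\top\preceq(\eta/y)I\qquad\text{and}\qquad\mathbb E|\hat\alpha(\theta)|^2\le1\quad\text{for all }\theta.$$

*Proof.* By the Sherman–Morrison formula, $\beta\beta^\top=(y+C_0)^{-1}-(y+C_1/\rho)^{-1}$. The matrices $C_0$ and $C_1$ have the same law, and for $c\ge0$,
$$\frac1{y+c}-\frac1{y+c/\rho}=\frac{\eta c}{(y+c)(\rho y+c)}\le\frac\eta y .$$
This proves the first bound.

For the second, we regress a sinusoid on the stream. Let
$$J=\min_{v\in\mathbb C^p}\Big\{y\|v\|^2+\sum_{s\ge1}\rho^s|e^{is\theta}-\epsilon_{-s}^\top v|^2\Big\}\le\frac\rho\eta .$$
The minimizer is $v_*=(y+C)^{-1}\zeta$, and $1-\epsilon_0^\top v_*=F^{1/2}\hat\alpha(\theta)$. Let $J^+$ be the minimum when the term $s=0$ is included. Substituting $v=v_*+a$ gives
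$$J^+=J+\min_a\big\{a^*(y+C)a+|F^{1/2}\hat\alpha(\theta)-\epsilon_0^\top a|^2\big\}=J+|\hat\alpha(\theta)|^2 .$$
Now multiply the objective of $J^+$ by $\rho$ and replace $v$ by $e^{-i\theta}v$. The result is the objective of $J$ for the shifted stream, with the smaller penalty $\rho y$. Hence $\rho\,\mathbb EJ^+\le\mathbb EJ$, and $\mathbb E|\hat\alpha(\theta)|^2\le(\eta/\rho)\,\mathbb EJ\le1$. ∎

**Lemma 2.** *For zero-mean stationary Gaussian noise, $\mathbb E\phi=\mathbb E\psi$ and $\mathbb E(\phi-\psi)^2\le9\omega\sigma^2/y$.*

*Proof.* Identity (6), applied to $C_t$, writes $\phi-\psi$ as a difference of two integrable variables with the same law. So the means agree.

The past $(\epsilon_{-s})_{s\ge0}$ is a Gaussian element of the Hilbert space with squared norm $\sum_s\rho^s\|\epsilon_{-s}\|^2$. For $\gamma\in[0,1]$, let
$$U_\gamma G(\epsilon)=\mathbb E'G(\sqrt\gamma\,\epsilon+\sqrt{1-\gamma}\,\epsilon'),$$
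where $\epsilon'$ is an independent copy. We use two standard facts [12], [13]. The first is Nelson's inequality $\|U_\gamma G\|_2\le\|G\|_{1+\gamma}$. The second is that a $C^1$ function $\Phi$ with bounded derivative $b=(\partial\Phi/\partial\epsilon_{-s})_s$ satisfies
$$\operatorname{Var}\Phi=\int_0^1\mathbb E\,\mathcal V(U_\gamma b)\,d\gamma .$$
Here, for deterministic $b$,
$$\mathcal V(b)=\operatorname{Var}\Big(\sum_sb_s^\top\epsilon_{-s}\Big)=\int\|Q^{1/2}\hat b\|^2d\mu .$$
Jensen's inequality and these two facts give
$$\operatorname{Var}\Phi\le\int_0^1\!\!\int\|G_\theta\|_{1+\gamma}^2\,\mu(d\theta)\,d\gamma,\qquad G_\theta=\|Q(\theta)^{1/2}\hat b(\theta)\|.\tag{8}$$

Take $\Phi=\phi$. By (7), its derivative is bounded, $\|\beta\|^2\le1/y$, and $G_\theta=2|\hat\alpha(\theta)|\,\|Q(\theta)^{1/2}\beta\|$. Lemma 1 and the Cauchy–Schwarz inequality yield
$$\|G_\theta\|_2^2\le\frac{4\|Q(\theta)\|}y\le\frac4y,\qquad \|G_\theta\|_1^2\le4\operatorname{tr}\big(Q(\theta)\,\mathbb E\beta\beta^\top\big)\le\frac{4\eta}y .$$
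The first bound gives $\operatorname{Var}\phi\le4\kappa\sigma^2/y$. Hölder interpolation between the two gives
$$\|G_\theta\|_{1+\gamma}^2\le\frac4y\,\eta^{(1-\gamma)/(1+\gamma)}\le\frac4y\,\eta^{(1-\gamma)/2}.$$
Since $\int_0^1\eta^{(1-\gamma)/2}d\gamma\le2/\log(1/\eta)$, we conclude that $\operatorname{Var}\phi\le4\omega\sigma^2/y$.

Next take $\Phi=\psi$. Then $b_0=0$ and $b_s=2\rho^s\chi(C)\epsilon_{-s}$, where
$$\chi(c)=\frac{\eta y}{(\rho y+c)(y+c)},\qquad c\,\chi(c)^2\le\frac{\eta^2}{4\rho y}.$$
The derivative is bounded, because $\sum_s\rho^{-s}\|b_s\|^2=4\operatorname{tr}C\chi(C)^2$. By Cauchy–Schwarz, $\zeta\zeta^*\preceq(\rho/\eta)C$, so $\|\hat b(\theta)\|^2=4\|\chi(C)\zeta\|^2\le\eta/y$. Thus (8) gives
$$\operatorname{Var}\psi\le\kappa\eta\sigma^2/y\le\omega\sigma^2/y .$$
Adding the two standard deviations completes the proof. ∎

### C. Proof of Theorem 1

Let $P$ project onto the orthogonal complement of the range of $B$, so that $Px_t=P\epsilon_t$. Let $C_t^\circ,\phi_t^\circ,\psi_t^\circ$ be the stationary quantities of Section V-B for the stream $P\epsilon_t$. Projection does not increase $\omega\sigma^2$, so the bound of Lemma 2 applies to them.

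By induction, $PM_tP\preceq C_t^\circ$. In the formula
$$x_t^\top(y+M_t)^{-1}x_t=\max_v\{2v^\top x_t-v^\top(y+M_t)v\},$$
restrict $v$ to the range of $P$. This shows that $X:=\phi_t-\phi_t^\circ\ge0$.

Cauchy interlacing gives
$$\ell_{j+m}(M_t)\le\ell_j(C_t^\circ).\tag{9}$$
Each summand of $\psi$ increases with its eigenvalue and lies in $[0,h]$. Hence $Y:=\psi_t^\circ+mh-\psi_t\ge0$.

We have
$$\phi_t-\psi_t=(\phi_t^\circ-\psi_t^\circ)+X+Y-mh,$$
and the first bracket has mean zero. Therefore
$$\mathbb E(X+Y)=mh+\mathbb E(\phi_t-\psi_t).\tag{10}$$
Since $X$ and $Y$ are non-negative,
$$\mathbb E|\phi_t-\psi_t|\le3\sqrt{\omega\sigma^2/y}+2mh+\mathbb E(\phi_t-\psi_t).$$

It remains to bound the last term by Proposition 1. Interlacing gives
$$d_t\le\ell_{K+1-m}(C_{t+1}^\circ/\rho)\le\frac{\operatorname{tr}C_{t+1}^\circ}{\rho(K+1-m)},$$
and $\mathbb E\operatorname{tr}C_{t+1}^\circ\le\rho\sigma^2/\eta$. This yields the third term of (3). The fourth follows from $\mathbb E\operatorname{tr}M_{T+1}\le\rho E_T/\eta$ and Jensen's inequality. ∎

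### D. From Balance to Residuals

The next lemma is deterministic. We suppress the index of the sequence.

**Lemma 3.** *Consider a sequence of pairs $(M,x)$ with $M\succeq0$, in arbitrary dimensions, such that*
$$\eta(m+1)\to0,\qquad\eta\sum_{j>m}\ell_j\le\Lambda,\qquad\int_1^2|\phi-\psi|\,dy\to0$$
*for a constant $\Lambda$. Along a subsequence, there are $\xi$ with values in $[0,1]$ and $\nu$ satisfying (5), such that $\psi(y)\to\int\xi(u)(y+u)^{-1}du$ and the following hold.*

*(a) For $u>0$, both $\eta\#\{j:\ell_j>u\}$ and $\eta\#\{j:\tilde\ell_j>u\}$ tend to $N(u)=\int_u^\infty\xi(v)\,dv/v$.*

*(b) Both $\sum z_j\delta_{\ell_j}$ and $\sum\hat z_j\delta_{\tilde\ell_j}$ tend to $\nu$ vaguely on $[0,\infty)$.*

*(c) If $\eta k\to\tau$ and $\eta k'\to\tau'$ with $0<\tau<\tau'$, then $R(k')\le\widehat R(k)+o(1)$ and $\widehat R(k')\le R(k)+o(1)$.*

*Proof.* For a finite measure $\lambda$ on the compact space $[0,\infty]$, put
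$$\mathcal T\lambda(y)=\int\frac{1+u}{y+u}\,\lambda(du).$$
The values on $[1,2]$ determine $\lambda$, because the Taylor coefficients at $y=1$ are, up to sign, the moments of $1/(1+u)$.

*Step 1: the limiting spectrum.* From (2),
$$\psi(y)=\sum_j\log\Big(1+\frac\eta\rho\,\frac{\ell_j}{y+\ell_j}\Big)=(1+O(\eta))\,\mathcal T\lambda(y),\qquad\lambda=\eta\sum_j\frac{\ell_j}{1+\ell_j}\delta_{\ell_j},$$
and $\mathcal T\lambda(y)\le\eta m+\Lambda/y$.

Let $\ell_j^+$ be the eigenvalues of $M+xx^\top$. By interlacing, the intervals $(\ell_j,\ell_j^+)$ are disjoint. By the determinant lemma, $\phi=\mathcal T\lambda'$, where $\lambda'$ is the restriction of $du/(1+u)$ to their union. Both measures have bounded mass, since $\phi(2)\le\psi(1)+o(1)$.

Pass to a subsequence along which both converge weakly. The limits have the same transform on $[1,2]$, so they coincide. The common limit has no mass at infinity, because its transform is at most $\Lambda/y$. On $[0,\infty)$ it is dominated by $du/(1+u)$. It therefore equals $\xi(u)\,du/(1+u)$ with $0\le\xi\le1$.

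This proves the convergence of $\psi$, and (a) for the $\ell_j$. The latter convergence is uniform on each $[u_0,\infty)$ with $u_0>0$, since the functions are monotone and $N$ is continuous and vanishes at infinity.

*Step 2: separation changes little.* Uniformly over $i\le j$ with $\ell_j>u_0$, Step 1 gives $\eta j=O(1)$ and
$$h(j-i)\le N(\ell_j)-N(\ell_i)+o(1)\le\log(\ell_i/\ell_j)+o(1).$$
As $\tilde\ell_j=\min_{i\le j}\rho^{j-i}\ell_i$, we get $(1-o(1))\ell_j\le\tilde\ell_j\le\ell_j$ for these $j$. This completes (a).

Let $\tilde\psi$ be $\psi$ evaluated at the $\tilde\ell_j$. The indices with $\ell_j\le u_0$ contribute at most $u_0/y+o(1)$ to either function. Since $u_0$ is arbitrary, $\tilde\psi-\psi\to0$. Partial fractions give
$$e^{\tilde\psi(y)}=1+\sum_j\frac{\hat z_j}{y+\tilde\ell_j}.$$
So the two positive measures in (b), weighted by $1/(1+u)$, have transforms $e^\phi-1$ and $e^{\tilde\psi}-1$. These have the same limit, which vanishes as $y\to\infty$. Compactness and the injectivity of $\mathcal T$ yield (b) and (5).

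*Step 3: indices.* Suppose first that $\tau<N(0+)$. The set $\{u>0:\tau<N(u)<\tau'\}$ is open and non-empty, so it contains a point $u$ that is not an atom of $\nu$. Both counts in (a) eventually lie between $k$ and $k'$. By (b), $R(k')$ and $\widehat R(k')$ are at most $\nu([0,u])+o(1)$, while $R(k)$ and $\widehat R(k)$ are at least $\nu([0,u])-o(1)$.

If $\tau\ge N(0+)$, then (5) stays bounded as $y\downarrow0$, so $\nu(\{0\})=0$. The same upper bounds now hold for arbitrarily small $u$. Hence $R(k')$ and $\widehat R(k')$ tend to zero. ∎

*Proof of Theorem 2.* By scaling, take $\sigma=1$. Suppose the theorem fails for some $\varepsilon$. For each $\delta=1/n$ there is then a model in which (4) fails with probability above $\varepsilon$, for arbitrarily large $T$. Choose such a $T$ for which the last term of (3) is below $1/n$ at $y=1$.

Theorem 1 gives $\mathbb E\int_1^2|\phi_t-\psi_t|\,dy\to0$, and (9) gives $\mathbb E\,\eta\sum_{j>m}\ell_j\le1$. By Markov's inequality, we can select one outcome for each large $n$ so that (4) fails at some $k$, while the hypotheses of Lemma 3 hold with $\Lambda=2/\varepsilon$.

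Pass to a subsequence along which $\eta k$ converges in $[\varepsilon,1/\varepsilon]$. Part (c), applied to the pairs $((1-\varepsilon)k,k)$ and $(k,(1+\varepsilon)k)$, contradicts the failure of (4). ∎

### E. Proof of Theorem 3

If $w(v)=e^{-cv}$, the weighted matrix is $C_0$ with $\rho=e^{-c/n}$. Given an attainable pair, Lemma 2 lets us select outcomes as above, along which also $\pi_n\to\pi$ and $\nu_n\to\nu$. Lemma 3 gives $c\,\pi(du)=\xi(u)\,du/u$, and (5) then determines $\nu$.

Now suppose that $w$ is not exponential.

*Step 1: two periods.* Put $\bar w=\int_0^\infty w$. For rational $\tau>0$ and integers $q\ge1$, define
$$w_\tau(v)=\sum_{j\ge0}w(v+j\tau),\qquad a_\tau(q)=\int_0^\tau w_\tau^q,\qquad b_\tau(q)=w_\tau(0)^q-w_\tau(\tau)^q .$$
On $[0,\tau]$, the function $w_\tau$ is continuous and non-increasing, with mean $\bar w/\tau$ and total decrease $1$. Hence $a_\tau(q)/b_\tau(q)\to\bar w/q$ as $\tau\to0$.

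On the same interval, $0\le w_\tau-w\le\bar w/\tau$ and $\int_0^\tau(w_\tau-w)=\int_\tau^\infty w$. Hence the ratio tends to $\int w^q$ as $\tau\to\infty$.

If the ratio were independent of $\tau$ for every $q$, we would have
$$q\int_0^1u^{q-1}|\{w>u\}|\,du=\int_0^\infty w^q=\frac{\bar w}q\qquad\text{for all }q.$$
Uniqueness of moments would give $|\{w>u\}|=\bar w\log(1/u)$ almost everywhere, that is, $w(v)=e^{-v/\bar w}$. So there are $\tau_1,\tau_2$ and $q_0$ with
$$b_{\tau_1}(q_0)\,a_{\tau_2}(q_0)\ne b_{\tau_2}(q_0)\,a_{\tau_1}(q_0).\tag{11}$$

*Step 2: periodic streams.* Let $g\ge0$ be even, bounded and piecewise continuous on the circle, and let $L=\tau n$ be an integer. Let $\Gamma$ be the $L\times L$ circulant matrix with eigenvalues $g(2\pi j/L)$, and let $x_{-s}$ be column $s\bmod L$ of $\Gamma^{1/2}$.

The weighted matrix is $C=\Gamma^{1/2}D\Gamma^{1/2}$, where $D=\operatorname{diag}(w_\tau(s/n))_{s=1}^L$. A cyclic shift shows that $C+x_0x_0^\top$ has the same spectrum as $\Gamma^{1/2}D'\Gamma^{1/2}$, where $D'=\operatorname{diag}(w_\tau((s-1)/n))_{s=1}^L$.

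Suppose that $s/n\to v\in(0,\tau)$. Center the cyclic index set at $s$ and embed it in $\mathbb Z$. The entries of $\Gamma$ and $\Gamma^2$ are Riemann sums for the Fourier coefficients of $g$ and $g^2$. Thus $\Gamma$ converges strongly on $\ell^2(\mathbb Z)$ to the convolution operator with symbol $g$. Both $D$ and $D'$ converge strongly to $w_\tau(v)I$.

Consequently, for any $D_i\in\{D,D'\}$, the $s$-th diagonal entry of $\Gamma D_1\Gamma\cdots D_{q-1}\Gamma$ is bounded and tends to $w_\tau(v)^{q-1}\langle g^q\rangle$. Dominated convergence gives
$$\frac1n\operatorname{tr}C^q\to a_\tau(q)\langle g^q\rangle.\tag{12}$$
Replacing $D$ by $D'$ one factor at a time gives, in the same way,
$$\operatorname{tr}(C+x_0x_0^\top)^q-\operatorname{tr}C^q\to q\langle g^q\rangle\int_0^\tau w_\tau^{q-1}\,(-dw_\tau)=b_\tau(q)\langle g^q\rangle.\tag{13}$$

The left side of (13) equals $q\,x_0^\top C^{q-1}x_0$ plus a universal polynomial in the lower moments of $\nu_n$. By induction, all moments of $\nu_n$ converge. The supports are uniformly bounded, so $\nu_n$ converges, and its limit determines the right side of (13).

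*Step 3: exchanging the periods.* Let $c=\max(\tau_1,\tau_2)$, and restrict to $n$ for which both $\tau_in$ are integers. For the first stream take $\tau=\tau_1$ and
$$g(\theta)=w_{\tau_2}(c|\theta|/\pi)\,\mathbf 1\{c|\theta|/\pi\le\tau_2\},\qquad|\theta|\le\pi,$$
so that $\langle g^q\rangle=a_{\tau_2}(q)/c$. For the second stream exchange $\tau_1$ and $\tau_2$.

In both cases the limit in (12) is $a_{\tau_1}(q)a_{\tau_2}(q)/c$ for every $q\ge1$, so the limits of $\pi_n$ agree. By (11) and (13), the limits of $\nu_n$ differ.

Finally, replace $x_t$ by $Zx_t$, where $Z$ is a $p\times L$ matrix with independent $N(0,1/p)$ entries. The new streams are stationary Gaussian, with bounded total variance. For fixed $n$, $Z^\top Z\to I$ in probability as $p\to\infty$. Choosing $p=p_n$ large enough preserves all the moment limits in probability, so both pairs are attainable. ∎

### F. Proof of Corollary 1

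Divide the data by $\sqrt p$, so that $\sigma=1$. By (10), $\psi_t-\psi_t^\circ\to0$ in mean. By interlacing, $\psi_t^\circ$ differs by at most $mh$ from the function $\psi$ of the unprojected noise.

That function is computed from the eigenvalues of $D\widehat\Gamma D$, where now $D=\operatorname{diag}(\rho^{s/2})_{s\ge1}$ and $\widehat\Gamma=(\epsilon_{-s}^\top\epsilon_{-s'})_{s,s'\ge1}$. Put $\Gamma=\mathbb E\widehat\Gamma$. The entries of $\widehat\Gamma$ have variance at most $2/p$, so the trace norm satisfies
$$\mathbb E\|D(\widehat\Gamma-\Gamma)D\|_1\le\|D^{1/2}\|_{\rm HS}\,\mathbb E\|D^{1/2}(\widehat\Gamma-\Gamma)D\|_{\rm HS}=O(\eta^{-3/2}p^{-1/2}).$$
By Lidskii's inequality, the trace norm bounds the $\ell^1$ distance between ordered eigenvalues. Each summand of $\psi$ is $\eta/(\rho y)$-Lipschitz. Replacing $\widehat\Gamma$ by $\Gamma$ therefore changes $\psi(y)$ by $O((\eta p)^{-1/2})$ in mean.

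The matrix $\Gamma$ is the Gram matrix of the original scalar series, viewed as a stream of vectors in $L^2(\Omega)$. For this stream, $C_0$ and $C_1$ are unitarily equivalent trace-class operators, so (6) gives $\psi=\phi$ exactly. The ridge regression formula gives
$$ye^{\phi(y)}=\min_{a_0=1}\Big\{\langle|\hat a|^2g\rangle+y\sum_{s\ge0}\rho^{-s}a_s^2\Big\}.$$
As $\rho\uparrow1$, this decreases to the infimum of $\langle|\hat a|^2(g+y)\rangle$ over finite sequences with $a_0=1$. By Szegő's theorem [14], that infimum is $\exp\langle\log(g+y)\rangle$. Hence $\psi_t(y)\to\langle\log(1+g/y)\rangle$ in mean.

If the corollary failed, we could select violating outcomes as in the proof of Theorem 2, along which this convergence also holds in $L^1[1,2]$. Lemma 3 would then have $\xi(u)=\langle\mathbf 1\{g>u\}\rangle$, $N(u)=\langle\log^+(g/u)\rangle$ and $\nu=\nu_g$. The function $N$ is strictly decreasing near the given $u$, so parts (a) and (b) force $R_t(k)\to\nu_g([0,u])$ in the rescaled units. This is a contradiction. ∎
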